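\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Combined Unfolding Method for Denoising Long Tensor Trains,\\ with a Low-Degree Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor train (TT) approximation is often used to remove noise from large tensors. We study how much noise an efficient method can remove. Consider a tensor of order $N$ and mode size $I\ge2$, with $n=I^N$ entries and TT ranks at most $r$, observed in Gaussian white noise of variance $\sigma^2$. Fix $\gamma\in(0,1/2)$, let $r\le n^{1/2-\gamma}$, and let $N$ be large in terms of $\gamma$. TT-SVD and its standard randomized versions, including block Krylov iteration of any depth, have worst-case squared error at least of order $\sigma^2r\sqrt n$. We propose a deterministic method that combines many unfoldings in one eigenvalue problem. It takes $\mathcal O(rn^{1+\gamma})$ operations, and with high probability its squared error is $\mathcal O(\sigma^2r\sqrt{n/N}\,e^{-cN/r^2})$, with constants depending only on $\gamma$. No singular value gap is needed. Conversely, for $r\ge800$, every estimator that is a polynomial of degree $D\le r/400$ in the data has worst-case mean squared error at least of order $\sigma^2r\sqrt{n/N}\,e^{-CDN/r^2}$. The two bounds match when $r\ge\max\{N,800\}$, for every mode size, including the quantized case $I=2$.
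\end{abstract}

\noindent\textbf{Keywords:} tensor train decomposition, tensor denoising, unfolding, low-degree polynomials

\noindent\textbf{MSC Classification:} 15A69, 65F55, 62H25, 68Q17

\section{Introduction}

Large data sets and discretized functions are often stored as tensors, and their entries are often noisy. The tensor train (TT) decomposition \cite{Ose} describes a tensor of order $N$ with $n=I^N$ entries by at most $NIr^2$ numbers, where $r$ bounds the TT ranks. The saving is greatest for long trains, such as the quantized format with $I=2$ and $N=\log_2n$ \cite{Kho}. A format with so few parameters should be able to remove almost all of the noise.

The classical algorithm, TT-SVD, truncates the unfolding matrices one after another. Huber et al.\ \cite{HSW} replaced each SVD by a random sketch (TT-rSVD). Yu et al.\ \cite{Yu} observed that this performs poorly on noisy data. They proposed versions based on subspace iteration (TT-rSI) and on the block Krylov iteration of Musco and Musco \cite{MM} (TT-rBKI), and found experimentally that TT-rBKI denoises almost as well as TT-SVD. A two-sided sketching method followed in \cite{Yu2}. In these works TT-SVD is the benchmark, and the error bounds grow with the length of the train. This leaves open how accurately any efficient method can denoise a tensor train.

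To state the question, suppose that we observe
\begin{equation}\label{eq:model}
\cA=\cX+\sigma\cZ,
\end{equation}
where $\sigma>0$ and $\cZ$ has independent standard Gaussian entries. If $\cX$ has TT ranks at most $r$, a covering argument as in \cite{RSS} shows that least squares has squared error $\mathcal O(\sigma^2NIr^2\log n)$, but no efficient way to compute it is known. Zhou et al.\ \cite{ZZZW} attain the statistical rate efficiently when the nonzero singular values of the unfoldings are sufficiently large. For rank one and fixed order, unfolding methods need signal energy of order $\sigma^2\sqrt n$ \cite{MR,HSS,BHH}. There is evidence that this scale is a computational barrier, from reductions \cite{ZX} and from low-degree polynomials \cite{KWB,FS,TWZ}. The threshold can be lowered at the price of a larger exponent in the running time \cite{WEM,Li}. These hardness results require the mode size to grow. They do not determine the error for a long train with small modes.

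In this paper we show that the length of the train is a resource. Fix $\gamma\in(0,1/2)$, and let $I\ge2$, $r\le n^{1/2-\gamma}$ and $N\ge N_0(\gamma)$. For signals of TT ranks at most $r$ we prove the following.
\begin{itemize}
\item TT-SVD, TT-rSVD, TT-rSI and TT-rBKI, with target ranks at most $r$, have worst-case mean squared error at least $c\sigma^2r\sqrt n$ (Theorem \ref{thm:old}).
\item A combined unfolding method, TT-CU, takes $\mathcal O(rn^{1+\gamma})$ operations and with probability at least $1-1/n$ has squared error at most
\[
C\sigma^2r\sqrt{\frac n{\gamma N}}\;e^{-c\gamma N/r^2}
\]
(Theorem \ref{thm:main}). For fixed $I$ and $r$, this is $\mathcal O(\sigma^2n^{1/2-\delta})$ for some $\delta>0$. The output has TT ranks at most $r$, and $\sigma$ need not be known. For an arbitrary signal, the bound increases by $CN$ times the squared error of its best TT approximation.
\item If $r\ge800$ and $D\le r/400$, every polynomial estimator of degree $D$ has worst-case mean squared error at least $c\sigma^2r\sqrt{n/N}\,e^{-CDN/r^2}$ (Theorem \ref{thm:low}).
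\end{itemize}
For $r\ge\max\{N,800\}$ the last two bounds agree up to a factor depending only on $\gamma$. For quantized trains the common rate is $\sigma^2r\sqrt{n/\log n}$. When $r$ is a large power of $\log n$, the lower bound covers degrees far above $\log n$, and it exceeds the error of least squares by a factor exponential in $N$. It is a bound in a restricted model of computation, and not a bound for all polynomial-time algorithms.

The method adds up the Gram matrices of many unfoldings on a common space. Their signal parts add linearly, while their noise parts add in quadrature. Sums of this kind over all subsets of modes appear in the product test of Harrow and Montanaro \cite{HM}. We bound the noise by the moment comparison of Haagerup and Thorbj{\o}rnsen \cite{HT}, since the matrix Khintchine inequality would lose a factor $\sqrt{\log n}$ and cancel the gain $\sqrt N$. The lower bound starts from the cumulant inequality of Schramm and Wein \cite{SW} and the Wick expansion familiar from random tensor networks \cite{Hay}. Its main step is a counting lemma for matchings that remains effective for $I=2$.

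Section \ref{sec:pre} fixes the notation and shows the limit of the existing methods. Section \ref{sec:method} presents TT-CU and its error bound. Section \ref{sec:low} proves the lower bound, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and basic operations}

Tensors have order $N$ and all mode sizes equal to $I\ge2$. We put $n=I^N$ and $h=\lceil\log_Ir\rceil$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The letters $C,c$ denote positive absolute constants that may change from line to line.

\begin{definition}[Unfoldings and TT ranks]
The unfolding $X_{[k]}$ of $\cX$ is the $I^k\times I^{N-k}$ matrix whose rows are indexed by the first $k$ modes. We write $\T_r$ for the set of tensors with $\rank X_{[k]}\le r$ for all $k$.
\end{definition}

Equivalently, $\cX\in\T_r$ if $\cX(i_1,\dots,i_N)=G_1(i_1)\cdots G_N(i_N)$ for matrices of inner dimensions at most $r$.

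An $x\times y$ standard Gaussian matrix $G$ satisfies $\mathbb P(\|G\|>\sqrt x+\sqrt y+t)\le e^{-t^2/2}$ \cite{DS}. Integrating the tail gives, for every integer $l\ge1$,
\begin{equation}\label{eq:gauss}
\E\|G\|^{2l}\le(\sqrt x+\sqrt y+\sqrt{2l})^{2l}.
\end{equation}

\subsection{TT-SVD}

TT-SVD with target rank $r$ sweeps from left to right. At each step it projects the current unfolding onto its $r$ leading left singular vectors. As usual, we count $\mathcal O(xy\min\{x,y\})$ operations for the SVD of an $x\times y$ matrix. TT-SVD then costs $\mathcal O(rIn)$.

\begin{theorem}[See \cite{Ose}]\label{thm:ose}
Applied to a tensor $\cY$, TT-SVD returns $\hat\cY\in\T_r$ with
$\|\hat\cY-\cY\|_F\le\sqrt{N-1}\min_{\cB\in\T_r}\|\cY-\cB\|_F$.
\end{theorem}

\subsection{Randomized TT-SVD on noisy data}

In TT-SVD, TT-rSVD, TT-rSI and TT-rBKI, the first $k$ cores determine a subspace of dimension at most $r$ that contains the columns of the $k$th unfolding of the output. The Gaussian test matrices are rotation invariant. Hence the law of this subspace does not change when $A_{[k]}$ is multiplied on the right by an orthogonal matrix, so it depends only on $A_{[k]}A_{[k]}^\top$. This holds for any oversampling and any number of iterations, and it limits all four methods.

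\begin{theorem}\label{thm:old}
Let $N\ge2h+2$, and let $k$ be the least integer with $I^k\ge2r$. Suppose that an estimator $\hat\cX$ satisfies $P\hat X_{[k]}=\hat X_{[k]}$, where $P$ is an orthogonal projector of rank at most $r$ whose law given $\cA$ depends only on $A_{[k]}A_{[k]}^\top$. Then
\[
\sup_{\cX\in\T_r}\E\|\hat\cX-\cX\|_F^2\ge c\sigma^2r\sqrt n .
\]
\end{theorem}

\begin{proof}
We use a standard second moment argument. Take $\sigma=1$. Fix $\min\{r,I^{k-1}\}$ values of $(i_1,\dots,i_{k-1})$, and let $F\subset\R^{I^k}$ be spanned by the coordinates that begin with one of them. Then $\dim F\ge\max\{2r,I^k/2\}$. Also $I^{N-k}\ge2r$. With $t=\lceil r/2\rceil$, put
\[
X_{[k]}=\sqrt\lambda\sum_{i=1}^tu_iv_i^\top,
\]
where $(u_i)$ is a uniformly random orthonormal frame in $F$ and the $v_i$ are distinct coordinate vectors. Then $\cX\in\T_r$, and the mean squared error is at least $\lambda t\,(1-\E\,u_1^\top Pu_1)$.

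The joint law of $P$ and $(u_i)$ is unchanged if $(v_i)$ is replaced by a uniformly random frame. Do this, and condition on $u_i,v_i$ for $i\ge2$. Then $u_1$ and $v_1$ are uniform on the unit spheres of spaces of dimensions $p=\dim F-t+1$ and $q=I^{N-k}-t+1$. Here $p\ge3r/2$ and $pq\ge n/4$. Choose $\lambda^2=pq/10$.

Let $L_{u,v}$ be the likelihood ratio of the data with $(u_1,v_1)=(u,v)$ to the data with the first term of the signal removed, and let $\E_0$ refer to the latter. Put $\alpha=\langle u,u'\rangle$ and $\beta=\langle v,v'\rangle$ for independent copies. By Cauchy--Schwarz,
\[
\E\,u_1^\top Pu_1=\E_0\big\langle P,\E_{u,v}[L_{u,v}uu^\top]\big\rangle\le\big(r\,\E[\alpha^2e^{\lambda\alpha\beta}]\big)^{1/2}.
\]
The variables $\sqrt p\,\alpha$ and $\sqrt q\,\beta$ are symmetric, and their even moments are at most those of a standard Gaussian $g$. Hence $\E[\alpha^2e^{\lambda\alpha\beta}]\le p^{-1}\E[g^2e^{g^2/20}]=0.9^{-3/2}/p$. So $\E\,u_1^\top Pu_1<0.9$, and the error is at least $\lambda t/10\ge cr\sqrt n$.
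\end{proof}

\section{Proposed Combined Unfolding Method for TT Approximation}\label{sec:method}

The loss in Theorem \ref{thm:old} occurs in the first truncations, so these are the steps that we change. Choose an integer $m\ge1$ and put
\[
M=I^m,\quad R=I^h,\quad k_0=h+6m,\quad k_1=h+12m,\quad J=I^{k_0}=RM^6,\quad p=JM.
\]
We assume throughout this section that
\begin{equation}\label{eq:cond}
N\ge2h+30m,\qquad M\ge\log_2n .
\end{equation}
In particular, $r\le R\le rM$, $N\le M$ and $RM^{15}\le\sqrt n$.

Call $W=\{k_0+1,\dots,k_0+m\}$ the window. For $S\subseteq W$, let $Y_{\langle S\rangle}$ be the unfolding of $\cY$ whose rows are indexed by the modes $\{1,\dots,k_0\}\cup S$. Given weights $w_S\ge0$, not all zero, define a linear map on $p\times p$ matrices by
\[
\Psi(\Gamma)=\sum_{S\subseteq W}w_S\,\tr_{W\setminus S}(\Gamma)\otimes\Id_{W\setminus S}.
\]
Here $\tr_{W\setminus S}$ is the partial trace over the modes in $W\setminus S$, and the identity is put back on the same modes. The map $\Psi$ preserves $\preceq$. The combined Gram matrix of $\cY$ is
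\[
H(\cY)=\Psi\big(Y_{\langle W\rangle}Y_{\langle W\rangle}^\top\big)=\sum_{S\subseteq W}w_S\,Y_{\langle S\rangle}Y_{\langle S\rangle}^\top\otimes\Id_{W\setminus S}.
\]
Algorithm \ref{alg} uses $H(\cA)$ to compress the first $k_0$ modes. It then finds the cores to the right of $k_1$ by an ordinary sweep, and finally returns to the data for the remaining cores.

\begin{algorithm}[h]
\caption{TT approximation by combined unfoldings (TT-CU)}\label{alg}
\begin{algorithmic}[1]
\Require Tensor $\cA$, target rank $r$, window length $m$, weights $(w_S)$.
\Ensure $\hat\cX\in\T_r$.
\State Compute the $2rM^2$ leading eigenvectors of $H(\cA)$ and reshape each into a $J\times M$ matrix.
\State Choose $U\in\R^{J\times2rM^3}$ with orthonormal columns whose range contains all columns of these matrices. Set $\tilde Q_{k_1}=U\otimes\Id_{M^6}$.
\For{$k=k_1,\dots,N-1$}
\State Let $C_k$ consist of $r$ leading left singular vectors of $\tilde Q_k^\top A_{[k]}$, completed to $r$ orthonormal columns if necessary.
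\State Set $Q_k=\tilde Q_kC_k$ and $\tilde Q_{k+1}=Q_k\otimes\Id_I$, both kept in factored form.
\EndFor
\State Define $\tilde\cX$ by $\tilde X_{[N-1]}=Q_{N-1}Q_{N-1}^\top A_{[N-1]}$. Let $V$ be an orthonormal basis of the row space of $\tilde X_{[k_1]}$.
\State \textbf{return} the TT-SVD, with target rank $r$, of the tensor whose $k_1$th unfolding is $A_{[k_1]}VV^\top$.
\end{algorithmic}
\end{algorithm}

We first bound the error for general weights.

\begin{theorem}[Error bound of TT-CU]\label{thm:gen}
Assume \eqref{eq:model} and \eqref{eq:cond}, with $\cX$ arbitrary. Fix $\cB\in\T_r$ and positive integers $r_S\ge\rank B_{\langle S\rangle}$, and put
\[
a=\sum_{S}\frac{w_S}{r_S},\qquad b=\Big(\sum_{S,S'}w_Sw_{S'}I^{-|S\triangle S'|}\Big)^{1/2}.
\]
With probability at least $1-1/n$,
\begin{equation}\label{eq:gen}
\|\hat\cX-\cX\|_F^2\le CN\|\cX-\cB\|_F^2+C\sigma^2\sqrt n\,\Big(\frac ba+\frac rM\Big).
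\end{equation}
\end{theorem}

\begin{proof}
By scaling, take $\sigma=1$. Put $\cE=\cX-\cB$, $\epsilon=\|\cE\|_F$ and $q=n/p\ge p$. The columns of $B_{\langle S\rangle}$ lie in $\operatorname{range}(B_{[k_0]})\otimes\R^{I^{|S|}}$. Hence $\rank H(\cB)\le rM$, and we may replace $r_S$ by $\min\{r_S,rM\}$, which only increases $a$. With $\omega=\sum_Sw_SI^{m-|S|}$ we then have
\begin{equation}\label{eq:omega}
\Psi(\Id)=\omega\,\Id,\qquad \tr H(\cY)=\omega\|\cY\|_F^2,\qquad \omega\le rM^2a .
\end{equation}
Below, ``with high probability'' means with probability at least $1-n^{-2}$.

\smallskip\noindent\emph{Step 1: the signal.}
Suppose that each $Y_{\langle S\rangle}$ is within Frobenius distance $\epsilon$ of a matrix of rank at most $r_S$. Its $r_S$ largest squared singular values then sum to at least $\|\cY\|_F^2-\epsilon^2$. By Cauchy--Schwarz,
\[
\|H(\cY)\|\,\|\cY\|_F^2\ge\big\langle H(\cY),Y_{\langle W\rangle}Y_{\langle W\rangle}^\top\big\rangle=\sum_Sw_S\|Y_{\langle S\rangle}Y_{\langle S\rangle}^\top\|_F^2\ge a\,(\|\cY\|_F^2-\epsilon^2)_+^2 .
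\]
Therefore
\begin{equation}\label{eq:signal}
\|\cY\|_F^2\le2\epsilon^2+\|H(\cY)\|/a .
\end{equation}

\smallskip\noindent\emph{Step 2: the noise.}
We show that with high probability
\begin{equation}\label{eq:noise}
\|H(\cZ)-q\omega\,\Id\|\le Cb\sqrt n .
\end{equation}
Let $l=\lceil\log n\rceil\le J$, and first let $G$ be a $p\times p$ standard Gaussian matrix. Write $G=\sum_\nu G_\nu\otimes E_\nu$, where $E_\nu$ runs over the $M\times M$ matrix units and the $G_\nu$ are independent $J\times J$ standard Gaussian matrices. Then $\Psi(G)=\sum_\nu G_\nu\otimes F_\nu$, where $F_\nu=\sum_Sw_S\tr_{W\setminus S}(E_\nu)\otimes\Id$. The matrix units $e$ of a single mode satisfy
\[
\sum_eee^\top=\sum_ee^\top e=I\cdot\Id,\qquad\sum_e(\tr e)^2=I,\qquad\sum_e(\tr e)\,e=\Id .
\]
Multiplying over the modes of the window gives
\begin{equation}\label{eq:F}
\sum_\nu F_\nu F_\nu^\top=\sum_\nu F_\nu^\top F_\nu=Mb^2\,\Id .
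\end{equation}
By Wick's formula,
\[
\E\tr\big(\Psi(G)\Psi(G)^\top\big)^l=\sum_\pi\phi(\pi)\tr F_\pi,\qquad F_\pi=\sum F_{\nu_1}F_{\nu_2}^\top\cdots F_{\nu_{2l-1}}F_{\nu_{2l}}^\top .
\]
Here $\pi$ runs over the pairings of $2l$ positions, and the sum defining $F_\pi$ is over indices that agree on each pair. The number $\phi(\pi)\ge0$ is the contribution of $\pi$ to $\E\tr(G_1G_1^\top)^l$.

Read $F_\pi$ from right to left, with one auxiliary tensor factor for each open pair. The first member of a pair acts as $x\mapsto\sum_\nu F_\nu x\otimes e_\nu$, and the second as $x\otimes e_\nu\mapsto F_\nu x$, where $(e_\nu)$ is an orthonormal basis and $F_\nu$ may be transposed. By \eqref{eq:F}, each of these maps has norm $b\sqrt M$. Thus $\|F_\pi\|\le(Mb^2)^l$, and by \eqref{eq:gauss},
\[
\E\|\Psi(G)\|^{2l}\le M(Mb^2)^l\,\E\tr(G_1G_1^\top)^l\le p\,(Mb^2)^l(2\sqrt J+\sqrt{2l})^{2l}\le(Cb\sqrt p)^{2l}.
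\]

Now write $Z=Z_{\langle W\rangle}$ and let $Z'$ be an independent copy. The matrix $ZZ^\top-Z'Z'^\top$ has the same law as $ZZ'^\top+Z'Z^\top$. Given $Z'$, the entries of $ZZ'^\top$ are jointly Gaussian with covariance at most $\|Z'\|^2\Id$. So adding an independent centered Gaussian matrix produces a copy of $\|Z'\|G$. Two applications of Jensen's inequality give
\[
\E\|\Psi(ZZ^\top-q\,\Id)\|^{2l}\le2^{2l}\,\E\|\Psi(ZZ'^\top)\|^{2l}\le2^{2l}\,\E\|Z'\|^{2l}\,\E\|\Psi(G)\|^{2l}\le(Cb\sqrt{pq})^{2l}.
\]
Markov's inequality proves \eqref{eq:noise}.

\smallskip\noindent\emph{Step 3: the first compression.}
Write $X=X_{\langle W\rangle}$, and let $Z_1$ be obtained by projecting the rows of $Z$ onto the row space of $X$. This space has dimension at most $p$, so $\|Z_1\|^2\le Cp$ with high probability. Moreover,
$\pm(XZ^\top+ZX^\top)\preceq\frac12XX^\top+2Z_1Z_1^\top$.
Applying $\Psi$ and using \eqref{eq:noise}, we obtain
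\begin{equation}\label{eq:sandwich}
\tfrac12H(\cX)-\eta\,\Id\preceq H(\cA)-q\omega\,\Id\preceq\tfrac32H(\cX)+\eta\,\Id,\qquad\eta=C(b\sqrt n+p\omega).
\end{equation}
Let $\lambda_i$ denote the $i$th largest eigenvalue. Since $H(\cX)\preceq2H(\cB)+2H(\cE)$ and $\rank H(\cB)\le rM^2$, Weyl's inequality and \eqref{eq:omega} give
\[
\lambda_{2rM^2+1}(H(\cX))\le2\lambda_{rM^2+1}(H(\cE))\le\frac{2\omega\epsilon^2}{rM^2}\le2a\epsilon^2 .
\]
Let $\Pi$ act as $\Id-UU^\top$ on the first $k_0$ modes and as the identity on the others. In $\R^p$, its range is orthogonal to the $2rM^2$ leading eigenvectors of $H(\cA)$. By the upper bound in \eqref{eq:sandwich}, the quadratic form of $H(\cA)-q\omega\,\Id$ on unit vectors in this range is at most $3a\epsilon^2+\eta$. By the lower bound,
\[
\|H(\Pi\cX)\|=\|\Pi H(\cX)\Pi\|\le6a\epsilon^2+4\eta .
\]
The tensor $\Pi\cX$ is within $\epsilon$ of $\Pi\cB$, whose unfoldings in the window have ranks at most $r_S$. So \eqref{eq:signal} and \eqref{eq:omega} yield
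\begin{equation}\label{eq:first}
\|\Pi\cX\|_F^2\le8\epsilon^2+C\sqrt n\,b/a+CrRM^9 .
\end{equation}

\smallskip\noindent\emph{Step 4: the sweep.}
Let $P_k$ and $\tilde P_k$ act on tensors by multiplying the $k$th unfolding on the left by $Q_kQ_k^\top$ and $\tilde Q_k\tilde Q_k^\top$. These projectors are nested, with $\tilde P_{k_1}=\Id-\Pi$ and $\tilde P_{k+1}=P_k$. They depend on the noise, so we need uniform bounds.

Let $V_k$ be an orthonormal basis of the row space of $B_{[k]}$, and put $\Delta=rRM^{10}$. With high probability, for all $k$ and all matrices $U,C_{k_1},\dots,C_k$ of the given sizes with orthonormal columns,
\begin{equation}\label{eq:unif}
\begin{gathered}
\big|\|P_k\cZ\|_F^2-rI^{N-k}\big|\le C\big(\sqrt{rI^{N-k}\Delta}+\Delta\big),\\
\|\tilde Q_k^\top Z_{[k]}V_k\|_F^2\le C\Delta,\qquad|\langle P_k\cE,\cZ\rangle|\le C\epsilon\sqrt\Delta .
\end{gathered}
\end{equation}
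To see this, first fix the matrices. The three random quantities are then a chi-square variable with $rI^{N-k}$ degrees of freedom, one with at most $2r^2M^9\le\Delta$ degrees of freedom, and a centered Gaussian of variance at most $\epsilon^2$. The matrices have at most $2rRM^9+2r^2M^9+NIr^2\le5rRM^9$ entries in total. So the product of their $n^{-3}$-nets in spectral norm has at most $e^{C\Delta}$ points, and a union bound gives \eqref{eq:unif} on the net. Passing to a nearest point changes $Q_k$ and $\tilde Q_k$ by at most $Nn^{-3}$. This is negligible on the event $\|\cZ\|_F^2\le Cn$.

Return to the matrices chosen by the algorithm, and put $\ell_k=\|(\tilde P_k-P_k)\cX\|_F$. Let $P_k^*$ be obtained by replacing $C_k$ with $r$ orthonormal columns whose span contains the columns of $\tilde Q_k^\top B_{[k]}$. Then $P_k^*\cB=\tilde P_k\cB$, so $\|(\tilde P_k-P_k^*)\cX\|_F\le\epsilon$. Since $\|P_k\cA\|_F\ge\|P_k^*\cA\|_F$,
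\[
\ell_k^2-\epsilon^2\le\|P_k^*\cX\|_F^2-\|P_k\cX\|_F^2\le2\langle(P_k-P_k^*)(\cB+\cE),\cZ\rangle+\|P_k\cZ\|_F^2-\|P_k^*\cZ\|_F^2 .
\]
The tensor $(P_k-P_k^*)\cB=(P_k-\tilde P_k)\cB$ has norm at most $\ell_k+\epsilon$. Its $k$th unfolding has columns in the range of $\tilde Q_k$ and rows in the range of $V_k$. By \eqref{eq:unif}, the right side above is therefore at most $C(\ell_k+\epsilon)\sqrt\Delta+C(\sqrt{rI^{N-k}\Delta}+\Delta)$. Hence
\[
\ell_k^2\le C\big(\epsilon^2+\Delta+\sqrt{rI^{N-k}\Delta}\big).
\]
The square roots decrease geometrically in $k$, starting from $r\sqrt n/M$ at $k=k_1$. By orthogonality,
\begin{equation}\label{eq:sweep}
\|\cX-P_{N-1}\cX\|_F^2=\|\Pi\cX\|_F^2+\sum_k\ell_k^2\le\|\Pi\cX\|_F^2+CN(\epsilon^2+\Delta)+Cr\sqrt n/M .
\end{equation}

\smallskip\noindent\emph{Step 5: the remaining cores.}
Let $\T'$ be the set of tensors whose $k$th unfolding has rank at most $r$ for every $k\ge k_1$. Each such tensor is fixed by a projector of the form $P_{N-1}$, where now $Q_{k_1}$ is an arbitrary $RM^{12}\times r$ matrix with orthonormal columns. This family is described by at most $2rRM^{12}$ entries. The same net argument shows that with high probability
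\begin{equation}\label{eq:width}
\langle\cY,\cZ\rangle^2\le CrRM^{13}\|\cY\|_F^2\qquad\text{for all }\cY\in\T'.
\end{equation}

Let $P'$ multiply the $k_1$th unfolding on the right by $VV^\top$. Every tensor in its range is obtained from $\tilde\cX\in\T'$ by a linear map on the first $k_1$ modes, so it lies in $\T'$. The range of $P_{N-1}$ also lies in $\T'$. Thus \eqref{eq:width} bounds both $\|P'\cZ\|_F^2$ and $\|P_{N-1}\cZ\|_F^2$ by $CrRM^{13}$. Since $P'\tilde\cX=\tilde\cX=P_{N-1}\cA$,
\[
\|\cX-P'\cX\|_F^2\le\|\cX-\tilde\cX\|_F^2\le\|\cX-P_{N-1}\cX\|_F^2+CrRM^{13}.
\]
The map $P'$ does not increase the ranks of the unfoldings with $k\le k_1$, so $P'\cB\in\T_r$. By Theorem \ref{thm:ose},
\[
\|\hat\cX-P'\cA\|_F\le\sqrt N\,\|P'(\cA-\cB)\|_F\le\sqrt N\,(\epsilon+\|P'\cZ\|_F).
\]
Finally, $\hat\cX-\cX=(\hat\cX-P'\cA)+P'\cZ-(\cX-P'\cX)$. Combining the last two displays with \eqref{eq:first}, \eqref{eq:sweep} and $NrRM^{13}\le r\sqrt n/M$ proves \eqref{eq:gen}.
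\end{proof}

It remains to choose the weights. For $S\subseteq W$, let $\partial S$ be the set of $k\in\{k_0,\dots,k_0+m\}$ such that exactly one of the modes $k$ and $k+1$ belongs to $\{1,\dots,k_0\}\cup S$. These are the bonds of the train that the unfolding cuts.

\begin{theorem}[Denoising rate of TT-CU]\label{thm:main}
For every $\gamma\in(0,1/2)$ there is $N_0(\gamma)$ with the following property. Let $I\ge2$, $N\ge N_0(\gamma)$, $1\le r\le n^{1/2-\gamma}$ and $m=\lfloor\gamma N/30\rfloor$. Then TT-CU takes $\mathcal O(rn^{1+\gamma})$ operations. For every $\cX$ in \eqref{eq:model}, each of the following holds with probability at least $1-1/n$.
\begin{itemize}
\item[(i)] With $w_S=(10r)^{-|\partial S|}$,
\[
\|\hat\cX-\cX\|_F^2\le CN\min_{\cB\in\T_r}\|\cX-\cB\|_F^2+C\sigma^2r\sqrt{\frac n{\gamma N}}\;e^{-c\gamma N/r^2}.
\]
\item[(ii)] With $w_S=1$, for any fixed $\cB$ of CP rank at most $r$,
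\[
\|\hat\cX-\cX\|_F^2\le CN\|\cX-\cB\|_F^2+C\sigma^2r\sqrt n\;e^{-c\gamma N}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We have $2h+30m\le N-\gamma N+2$ and $M/\log_2I\ge2^{m-1}$. So for large $N$, uniformly in $I$, condition \eqref{eq:cond} holds and $m\ge\gamma N/60$.

Forming and diagonalizing $H(\cA)$ costs $\mathcal O(np)$, and $p\le rM^8$. Compressing with $U$ costs $\mathcal O(rM^3n)$. The first SVD of the sweep has size $2rM^9\times n/(RM^{12})$ and costs $\mathcal O(rM^6n)$. The rest of the sweep, the computation of $V$ from the cores and the final TT-SVD cost no more than this. The total is $\mathcal O(rM^8n)$, and $M^8\le n^\gamma$.

(i) Let $\cB$ be a minimizer. Fixing the bond indices in $\partial S$ splits the train into a row factor and a column factor, so we may take $r_S=r^{|\partial S|}$. The map $S\mapsto\partial S$ is a bijection onto the subsets of odd size of a set of $m+1$ bonds. With $s=1/(10r^2)$ and $x=(m+1)s/2$,
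\[
a=\tfrac12\big[(1+s)^{m+1}-(1-s)^{m+1}\big]\ge\tfrac12(e^x-1).
\]To bound $b$, put $t=1/(10r)$. The elements of $\partial S\triangle\partial S'$ are the end bonds of the maximal intervals of $S\triangle S'$. Thus a pair $(S,S')$ is determined by $\partial S\cap\partial S'$, by these intervals, and by which of $\partial S,\partial S'$ contains each end bond. A common bond has weight $t^2$. The intervals with a given left end have total weight at most $4t^2\sum_{i\ge1}I^{-i}\le4t^2$. The empty description does not occur, because $\partial S\neq\emptyset$. Hence
\[
b^2\le(1+t^2)^{m+1}(1+4t^2)^{m+1}-1\le e^x-1 .
\]
Since $e^x-1\ge xe^{x/2}$, it follows that
\[
\frac ba\le\frac2{\sqrt{e^x-1}}\le\frac{9r}{\sqrt m}\,e^{-m/(80r^2)}.
\]
The term $r/M\le r2^{-m}$ obeys the same bound, so \eqref{eq:gen} gives (i).

(ii) Here $r_S=r$ is admissible for every $S$. So $a=2^m/r$ and $b^2=(2+2/I)^m$. Both $b/a$ and $r/M$ are at most $r(3/4)^{m/2}$.
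\end{proof}

In part (ii), where all unfoldings have low rank, the gain is exponential in $N$ for every admissible $r$. Table \ref{tab} compares the results for $\T_r$. Its last row is proved in the next section.

\begin{table}[h]
\centering
\caption{Worst-case squared error on $\T_r$, up to constants depending on $\gamma$, under the assumptions of Theorem \ref{thm:main}. The last row also needs $r\ge800$ and $D\le r/400$.}\label{tab}
\begin{tabular}{ll}
\hline
Method & Squared error\\
\hline
TT-SVD, TT-rSVD, TT-rSI, TT-rBKI & at least $\sigma^2r\sqrt n$, in expectation\\
TT-CU & at most $\sigma^2r\sqrt{n/N}\,e^{-c\gamma N/r^2}$, with probability $\ge1-1/n$\\
Polynomials of degree $D$ & at least $\sigma^2r\sqrt{n/N}\,e^{-CDN/r^2}$, in expectation\\
\hline
\end{tabular}
\end{table}

\section{A Lower Bound for Polynomial Estimators}\label{sec:low}

An estimator has degree $D$ if each entry of its output is a polynomial of degree at most $D$ in the entries of $\cA$. The coefficients may depend on $\sigma$ and on independent random choices. There is no restriction on the running time or on the ranks of the output. Degree of order $\log n$ is a standard model for spectral and message passing methods \cite{KWB,SW}.

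\begin{theorem}[Low-degree lower bound]\label{thm:low}
Let $I\ge2$, $r\ge800$, $N\ge2h$ and $1\le D\le r/400$. In the model \eqref{eq:model}, every estimator $f$ of degree $D$ satisfies
\[
\sup_{\cX\in\T_r}\E\|f(\cA)-\cX\|_F^2\ge c\,\sigma^2r\sqrt{\frac nN}\;e^{-CDN/r^2}.
\]
\end{theorem}

We use Theorem 2.2 and Fact 1.1 of Schramm and Wein \cite{SW}, summed over the entries of the signal. Let $\sigma=1$, and let $\cX$ be random with finite moments and independent of $\cZ$. Let $\kappa_i\in(\R^n)^{\otimes i}$ be the tensor of joint cumulants of order $i$ of its entries. Then every estimator of degree $D$ satisfies
\begin{equation}\label{eq:SW}
\E\|f(\cA)-\cX\|_F^2\ge\E\|\cX\|_F^2-\sum_{i=0}^D\frac{\|\kappa_{i+1}\|_F^2}{i!}.
\end{equation}

For a train with Gaussian cores, the cumulants are sums over perfect matchings. For matchings $\alpha,\beta,\dots$ of $2j$ points, let $\#(\alpha,\beta,\dots)$ be the number of connected components of their union. The components of $\alpha\cup\beta$ are alternating cycles, which we call loops. Put
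\[
d(\alpha,\beta)=j-\#(\alpha,\beta),\qquad\mu(\alpha,\beta;\pi)=\#(\alpha,\beta)-\#(\alpha,\beta,\pi).
\]
Wick's formula for the moments of a chi-square variable gives the polynomial identity $\sum_\pi x^{\#(\alpha,\pi)}=x(x+2)\cdots(x+2j-2)$. Hence
\begin{equation}\label{eq:chi}
\sum_\pi t^{d(\alpha,\pi)}=\prod_{i=0}^{j-1}(1+2it)\le e^{tj^2}\qquad(t>0).
\end{equation}
Using \eqref{eq:chi} with $t=1/I$ at every mode would be far too costly for small $I$. The next lemma lets us sum along the train instead, so that the factor $j^2$ is always divided by a multiple of $r^2$. The parameter $\xi$ will enforce connectedness, in the manner of the tree bounds of cluster expansions.

\begin{lemma}\label{lem}
Let $j,y$ be positive integers with $\max\{2j,y\}\le r/200$, and let $\xi\ge1$. For all matchings $\alpha,\beta$ of $2j$ points,
\[
\sum_\pi r^{-d(\alpha,\pi)}\,y^{-d(\pi,\beta)}\,\xi^{\mu(\alpha,\beta;\pi)}\le(3y/4)^{-d(\alpha,\beta)}\exp\Big(\frac{2\xi j^2}{ry}\Big).
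\]
\end{lemma}

\begin{proof}
Put $\delta=d(\alpha,\beta)$. Let the loops have lengths $2l_1,\dots,2l_{j-\delta}$, and let $G$ be an $r\times y$ standard Gaussian matrix. Place a copy of $G$ at each point, contract row indices along $\alpha$, and contract column indices along $\beta$. Wick's formula gives
\[
\sum_\pi r^{\#(\alpha,\pi)}y^{\#(\pi,\beta)}=\E\prod_i\tr(G^\top G)^{l_i}\le\E\big[\|G\|_F^{2j-2\delta}\|G\|^{2\delta}\big]=\E\|G\|_F^{2j}\;\frac{\E\|G\|^{2\delta}}{\E\|G\|_F^{2\delta}}.
\]
The last step uses the independence of $\|G\|_F$ and $G/\|G\|_F$. By \eqref{eq:chi}, $\E\|G\|_F^{2j}\le(ry)^je^{j^2/(ry)}$. Also $\E\|G\|_F^{2\delta}\ge(ry)^\delta$. Since $(1+2/\sqrt{200})^2<4/3$, \eqref{eq:gauss} gives $\E\|G\|^{2\delta}\le(4r/3)^\delta$. Therefore
\begin{equation}\label{eq:base}
\sum_\pi r^{-d(\alpha,\pi)}y^{-d(\pi,\beta)}\le(3y/4)^{-\delta}e^{j^2/(ry)}.
\end{equation}

Call a set of disjoint pairs of points a forest if it induces an acyclic multigraph on the set of loops. Every $\pi$ contains a forest with $\mu(\alpha,\beta;\pi)$ pairs, and subsets of forests are forests. By the binomial theorem,
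\[
\xi^{\mu(\alpha,\beta;\pi)}\le\sum_{\text{forests }\varphi\subseteq\pi}(\xi-1)^{|\varphi|}.
\]

Fix a forest $\varphi$ and a pair $\{u,v\}\in\varphi$. Delete $u$ and $v$. In $\alpha$, match the former partners of $u$ and $v$ to each other, and do the same in $\beta$. Since $u$ and $v$ lie on different loops, this merges two loops into one and lowers $j$ by one. So $d(\alpha,\beta)$ is unchanged, and the rest of $\varphi$ is still a forest. For $\pi\supseteq\varphi$, the numbers $\#(\alpha,\pi)$ and $\#(\pi,\beta)$ are unchanged, because $\{u,v\}$ belongs to neither $\alpha$ nor $\beta$. Thus $d(\alpha,\pi)$ and $d(\pi,\beta)$ each drop by one.

Removing all pairs of $\varphi$ in this way shows that the sum in \eqref{eq:base}, restricted to $\pi\supseteq\varphi$, is at most $(ry)^{-|\varphi|}$ times the right side of \eqref{eq:base}. There are at most $(2j^2)^s/s!$ forests with $s$ pairs. Summing over forests therefore multiplies the right side of \eqref{eq:base} by at most $\exp(2(\xi-1)j^2/(ry))$, which proves the lemma.
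\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take $\sigma=1$. Merge the first $h$ modes into one, and likewise the last $h$ modes. This leaves $K=N-2h+2\le N$ modes. The two outer modes have size $I^h\ge r$, and the others have size $I$. Let
\[
\cX(i_1,\dots,i_K)=\Big(\frac{\lambda}{nr^{K-1}}\Big)^{1/2}G_1(i_1)\cdots G_K(i_K),
\]
where the cores have inner dimensions $r$ and independent standard Gaussian entries. Then $\E\|\cX\|_F^2=\lambda$. An unfolding inside a merged mode has at most $I^{h-1}<r$ rows or columns, so $\cX\in\T_r$.

\smallskip\noindent\emph{Step 1: the cumulants.}
Cumulants of odd order vanish by symmetry. By Wick's formula, the moment tensor of order $2j$ is
\[
(\lambda/n)^j\sum_{\pi_1,\dots,\pi_K}\ \prod_{k=1}^{K-1}r^{-d(\pi_k,\pi_{k+1})}\ \bigotimes_{k=1}^K\mathbf 1_{\pi_k},
\]
where $\mathbf 1_{\pi_k}$ is the indicator that the $2j$ indices of mode $k$ agree on each pair of $\pi_k$. Each term factorizes over the components of $\pi_1\cup\dots\cup\pi_K$. By the moment--cumulant formula, $\kappa_{2j}$ is the same sum restricted to tuples with connected union.

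On a mode of size $L$ we have $\langle\mathbf 1_\pi,\mathbf 1_{\pi'}\rangle=L^{j-d(\pi,\pi')}$. Hence $\|\kappa_{2j}\|_F^2\le(\lambda^2/n)^j\,\Sigma_j$, where
\[
\Sigma_j=\sum r^{-d(\pi_1,\pi_1')-d(\pi_K,\pi_K')}\prod_{k=2}^{K-1}2^{-d(\pi_k,\pi_k')}\prod_{k=1}^{K-1}r^{-d(\pi_k,\pi_{k+1})-d(\pi_k',\pi_{k+1}')}
\]
and the sum is over pairs of connected tuples. In \eqref{eq:SW} we need only $2j\le D+1\le r/200$.

\smallskip\noindent\emph{Step 2: connectedness.}
Start from the $j$ components of $\pi_1$ and add the matchings in the order $\pi_1',\pi_2',\pi_2,\pi_3',\pi_3,\dots$. If $\alpha$ and $\beta$ are already present, adding $\pi$ lowers the number of components by at most $\mu(\alpha,\beta;\pi)$. Only one component remains at the end, so every term of $\Sigma_j$ satisfies
\[
\tau:=d(\pi_1,\pi_1')+\sum_{k=1}^{K-1}\big[\mu(\pi_k',\pi_k;\pi_{k+1}')+\mu(\pi_k,\pi_{k+1}';\pi_{k+1})\big]\ge j-1 .
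\]
For $\xi\ge1$ we may therefore multiply each term by $\xi^{\tau-j+1}$ and then sum over all tuples, connected or not. This gives an upper bound on $\Sigma_j$.

\smallskip\noindent\emph{Step 3: summing along the train.}
Let $z=\lfloor r/800\rfloor\ge r/1600$. We sum from right to left. Before summing over $\pi_{k+1}$ and $\pi_{k+1}'$, the factor linking these two matchings is at most $(4z)^{-d(\pi_{k+1},\pi_{k+1}')}$. This holds initially because $r\ge4z$.

Sum over $\pi_{k+1}$ by Lemma \ref{lem}, with $(\alpha,\beta)=(\pi_k,\pi_{k+1}')$ and $y=4z$. This leaves $(3z)^{-d(\pi_k,\pi_{k+1}')}$. Then sum over $\pi_{k+1}'$, with $(\alpha,\beta)=(\pi_k',\pi_k)$ and $y=3z$. This leaves $(9z/4)^{-d(\pi_k,\pi_k')}$. Each of the two sums costs a factor of at most $\exp(\xi j^2/(rz))$. If $k\ge2$, the factor $2^{-d(\pi_k,\pi_k')}$ restores the required bound, since $9z/2\ge4z$.

At $k=1$, the remaining weight is at most $(\xi/(rz))^{d(\pi_1,\pi_1')}$. We sum over $\pi_1'$ by \eqref{eq:chi}, and there are $(2j-1)!!$ choices of $\pi_1$. With $C_0=3200$,
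\[
\Sigma_j\le(2j-1)!!\;\xi^{1-j}\exp(C_0N\xi j^2/r^2).
\]

\smallskip\noindent\emph{Step 4: the choice of $\xi$ and $\lambda$.}
Take $\xi=1+r^2/(Nj)$, and put
\[
\Lambda=\exp(1+C_0+C_0DN/r^2),\qquad\theta=\frac{\Lambda\lambda^2N}{nr^2}.
\]
We have $j\le D$ and $j^{j-1}(2j-1)!!/(2j-1)!\le j^j/j!\le e^j$. Therefore
\[
\frac{\|\kappa_{2j}\|_F^2}{(2j-1)!}\le\frac{r^2}N\,\theta^j .
\]
Choose $\lambda=r\sqrt{n/N}/(4\Lambda)$. Then $\theta=1/(16\Lambda)\le1/2$. Since $r\le\sqrt n$, the sum in \eqref{eq:SW} is at most
\[
\frac{2r^2\theta}N=\frac{\lambda r}{2\sqrt{nN}}\le\frac\lambda2 .
\]
The error averaged over the Gaussian train is thus at least $\lambda/2$, and so is the worst-case error.
\end{proof}

If $r\ge\max\{N,800\}$, then $DN/r^2\le1/400$ for every admissible $D$. In the setting of Theorem \ref{thm:main}, no estimator of degree at most $r/400$ can then improve on the error bound of TT-CU over $\T_r$ by more than a factor depending on $\gamma$.

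\section{Conclusion}\label{sec:con}

Under Gaussian noise, more Krylov iterations cannot bring the worst-case error of the usual TT sweep below order $\sigma^2r\sqrt n$. For long trains with $r\le n^{1/2-\gamma}$, combining the unfoldings lowers the error to $\mathcal O(\sigma^2r\sqrt{n/N}\,e^{-c\gamma N/r^2})$ in $\mathcal O(rn^{1+\gamma})$ operations, for every mode size. When also $r\ge\max\{N,800\}$, the rate $\sigma^2r\sqrt{n/N}$ is matched by a lower bound for polynomials of degree up to $r/400$.

The constants have not been optimized. Condition \eqref{eq:cond} requires a very long train, and we make no claim about tensors of small order. TT-CU is a spectral method and is not itself a polynomial estimator, so the matching lower bound is evidence for its optimality among efficient algorithms, not a proof of it. For $r^2\ll N$ the two bounds have the same form but different exponents, and the exact tradeoff between running time and error is not determined here.

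\end{document}
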